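# Multi-agent assignment with one shared state augmented policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** State augmented solutions of the multi-agent assignment problem give each agent its own policy, trained for a known team size. We ask whether the agents need to be told apart at all. If a shared policy forgets positions between dual updates, the agents cover the zones like independent samples, and the team may have to be larger by an arbitrary factor. We show that this loss can be removed entirely. One explicit policy, which reads only the agent's position and an inexact copy of the current multipliers, almost surely satisfies all thresholds $c\in(0,1)^M$ with $\sum_m c_m\le N$, for every team size $N$ at once. The agents have no labels, no internal memory, and no means of sensing each other. In a tuned version, the accumulated violation has the same order in the horizon and in the slack as under the best centralized controller.

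**Keywords:** Constrained reinforcement learning, multi-agent assignment, parameter sharing, symmetry breaking.

## 1. Introduction

Constrained reinforcement learning specifies a behavior through thresholds on average rewards. When the thresholds conflict, maximizing a fixed weighted sum of rewards need not produce a feasible policy. State augmentation addresses this by feeding the Lagrange multipliers to the policy and updating them throughout execution (Calvo-Fullana et al., 2024).

Agorio et al. (2024) applied this idea to a team of $N$ agents that must keep each of $M$ zones occupied for a prescribed fraction of time. Each agent sees its own position and a gossiped copy of the multipliers. Their guarantee concerns thresholds whose sum is at most $N-1$. Agorio et al. (2025) extended it to random communication links, up to an adjustable feasibility error. Both works train $N$ different policies jointly, so that each agent has a role. Adding or losing an agent changes the training problem.

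It would be simpler to install the same policy on every agent. Amaya-Corredor et al. (2026) can do so because their rewards add across agents. Assignment rewards do not, since a second agent in a zone contributes nothing. Parameter sharing is known to be suboptimal when agents must act differently (Kuba et al., 2022; Fu et al., 2022), and recent work on monitoring compensates by adding role encodings to the observations (Wang et al., 2026). Anonymous protocols in neighboring fields rely on a signal about current occupancy, such as carrier sensing (Jiang and Walrand, 2010), collision feedback (Rosenski et al., 2016), or the present shortage of workers at a task (Cornejo et al., 2014). A state augmented policy receives no such input. It sees the value of a multiplier but not its last increment, and even that increment does not distinguish one occupant from several.

We prove that one shared policy nevertheless suffices. It is independent of $N$, covers total demands up to and including $N$, and tolerates both deterministic and random gossip. We give a finite-time bound whose dependence on the horizon and the slack is optimal even among centralized controllers. We also show that this performance is impossible for a shared policy whose rollouts forget the agents' positions.

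The construction borrows three general ideas. Position serves as memory, as it does for oblivious robots (Das et al., 2015). A moving norm scans a list of candidate corrections, as in universal stabilization (Mårtensson, 1985). Hysteresis limits travel, as in scheduling with switching overhead (Hsieh et al., 2017). We combine them into an occupancy test that never reduces the number of zones the team holds, so symmetry has to be broken only once.

## 2. Problem formulation

Agent $n\in\{1,\ldots,N\}$ has position $S_{tn}\in\mathcal S$ at time $t=0,1,\ldots$. The space $\mathcal S$ contains disjoint zones $\mathcal S_1,\ldots,\mathcal S_M$, with $M\ge2$. We call the rest of $\mathcal S$ the *corridor*. The rewards and specifications are

$$
r_{tm}=\max_n \mathbb 1[S_{tn}\in\mathcal S_m],\qquad 
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}r_{tm}\ge c_m,\quad m=1,\ldots,M. \tag{1}
$$

We take $c\in(0,1)^M$ and define the *slack* $\epsilon=N-\sum_m c_m$. No controller can satisfy (1) unless $\epsilon\ge0$.

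We assume that a low-level controller provides the following commands.

**Assumption 1 (Navigation).** An agent in a zone can *stay* in it or *leave* it, which places it in the corridor at the next step. An agent in the corridor can *approach* any zone $m$, which keeps it in the corridor. There is an integer $\tau\ge1$ such that, after $\tau-1$ consecutive commands to approach $m$, the agent is in a subset of the corridor called the doorway of $m$. From there it can *enter* $m$ in one step.

Motion is otherwise arbitrary and may be random. To *go to* $m$ means to enter $m$ when in its doorway and to approach $m$ otherwise. This takes at most $\tau$ steps.

**Example 1.** Let $\mathcal S$ be a finite graph in which the zones are pairwise nonadjacent vertices. Assumption 1 holds if the corridor is connected and touches every zone. The corridor may be a single vertex, in which case an agent's position records nothing about where it came from.

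## 3. State augmentation with a shared policy

We measure multipliers in units of the step size, so the dual update is

$$
\lambda_{t+1}=[\lambda_t+c-r_t]_+ . \tag{2}
$$

Each multiplier moves by at most one per step. With $\Sigma_m(i,t)=\sum_{l=i}^{t-1}(c_m-r_{lm})$, unrolling (2) from time $s$ gives

$$
\lambda_{tm}=\max\Big\{\lambda_{sm}+\Sigma_m(s,t),\ \max_{s<i\le t}\Sigma_m(i,t)\Big\}. \tag{3}
$$

Thus $\lambda_{tm}$ bounds the violation accumulated over every interval ending at $t$. We write $\|\cdot\|$ for the maximum norm and call $\|\lambda_t\|$ the *level*. If the level is $o(t)$, then (1) holds.

A *shared policy* is a single stationary rule $\pi(\cdot\mid S,x)$. Agent $n$ draws its command from $\pi(\cdot\mid S_{tn},\hat\lambda_{tn})$ using fresh private randomness, where $\hat\lambda_{tn}\in\mathbb R_+^M$ is its copy of $\lambda_t$.

**Assumption 2 (Bounded mismatch).** The copies satisfy $\|\hat\lambda_{tn}-\lambda_t\|\le\delta$. The errors may differ between agents and depend arbitrarily on the past.

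The protocol of Agorio et al. (2024), with rollout length $T_0$ and network diameter $d\le T_0$, satisfies this assumption with $\delta=2T_0+d$; see the Appendix.

Their analysis treats the expected reward of a rollout as a function of the multiplier, up to a small error. For a shared policy, that property alone restricts what can be achieved. Define

$$
\mathcal I_N=\Big\{v\in[0,1]^M:\ \sum_m\big(1-(1-v_m)^{1/N}\big)\le1\Big\}.
$$

**Proposition 1.** *Let agents with independent, identical dynamics run a shared policy in rollouts of fixed length, with a common multiplier frozen during each rollout. Suppose that, for every multiplier, changing the initial positions changes each expected average reward of a rollout by at most $\gamma$. If (1) holds with positive probability, then $[c-\gamma\mathbf 1]_+\in\mathcal I_N$.*

For equal thresholds $\bar c$ and $\gamma\to0$, this requires $(1-1/M)^N\le1-\bar c$. Twenty zones with $\bar c=0.9$ then need 45 agents, although their total demand is 18. The ratio is unbounded as $\bar c\to1$.

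Our benchmark is instead the following limit on all controllers. It is a version of the standard lower bound for queues with switching overhead (cf. Hsieh et al., 2017).

**Proposition 2.** *Suppose that moving between zones requires at least one step in the corridor, that $c_m\le1-\kappa$ for all $m$, and that $\epsilon\ge0$. Every trajectory of the team satisfies*

$$
\max_{t\le T}\|\lambda_t\|\ \ge\ \min\Big\{\frac{\kappa N}{2\epsilon},\ \sqrt{\frac{\kappa NT}{2M}}\Big\}-2 .
$$

## 4. Distributed online execution

The policy has a parameter $\kappa\in\{1/2,1/3,\ldots\}$ and positive integer parameters $\Delta$ and $L$. Set

$$
D=\frac{22\Delta}{\kappa},\qquad W=\frac{3M^4L}{\kappa},\qquad G=3W .
$$

Let $(a_j,b_j)$, $j=0,1,\ldots$, cycle through the $M(M-1)$ ordered pairs of distinct zones.

> **Algorithm 1: Shared policy for an agent with copy $x$.**
>
> Let $jL$ be the multiple of $L$ nearest to $\|x\|$, and let $\rho$ be its distance from $\|x\|$. Put $(a,b)=(a_j,b_j)$. Let $u\in[-10\Delta,10\Delta)$ be the residue of $x_a$ modulo $20\Delta$.
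>
> *In a zone:* leave if this zone is $b$ and $\rho\le D$, $|u|\le\Delta$, and $x_a\ge x_b+G$. Otherwise stay.
>
> *In the corridor:* apply the first rule whose condition holds.
>
> 1. If $\rho>3D$, go to zone 1.
> 2. If $u\le-3\Delta$, go to $b$.
> 3. If $u<3\Delta$, approach $a$.
> 4. If $u<7\Delta$, go to $a$ with probability $1/(2D)$, and approach $a$ otherwise.
> 5. Otherwise, go to $a$.

The level selects a source $b$ and a target $a$. If the target has a much larger multiplier, agents at the source step out when that multiplier is near a multiple of $20\Delta$. They then wait for it to drift. A rise shows that the target is empty, and a fall shows that it is occupied. In the second case they can return, because the level still names $b$. Rule 4 gives agents that travel together a chance to separate. Rule 1 is needed only at initialization.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\Delta\ge\delta+\tau+1$ and $L\ge198\Delta/\kappa^3$. For every $c\in[\kappa,1-\kappa]^M$, every $N\ge\sum_m c_m$, and every initial condition, Algorithm 1 satisfies*

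$$
\|\lambda_t\|\le\|\lambda_0\|+\frac{45M^4L}{\kappa}(M+Y)+\Big[\frac{198\Delta}{\kappa^2L}-\epsilon\Big]_+t\qquad\text{for all }t. \tag{4}
$$

*The random variable $Y$ does not depend on $t$. It satisfies $\mathbb EY\le176M/\kappa$ and $\mathbb P(Y>My)\le Me^{-\kappa y/176}$ for integers $y\ge1$. If the agents start in distinct zones, then $Y=0$.*

Fix $M,\kappa,\Delta$ and $\lambda_0$. For small $\epsilon>0$, taking $L$ of order $1/\epsilon$ removes the last term and gives $\mathbb E\sup_t\|\lambda_t\|=O(1/\epsilon)$. For any $\epsilon\ge0$, taking $L$ of order $\sqrt T$ gives $\mathbb E\max_{t\le T}\|\lambda_t\|=O(\sqrt T)$. Both orders match Proposition 2.

Tuning can be avoided by letting the level select the parameters. For $k\ge2$, let $\pi_k$ be Algorithm 1 with $(\kappa,\Delta,L)=(1/k,k^2,2^k)$, and put $X_k=k^52^k$. Define $\pi^\star$ to apply $\pi_k$ when $X_k\le\|x\|<X_{k+1}$, and $\pi_2$ when $\|x\|<X_2$. As a rule for issuing commands, $\pi^\star$ depends only on $M$.

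**Theorem 2.** *Let Assumption 1 hold, and suppose that $\max_n\|\hat\lambda_{tn}-\lambda_t\|=o(\log^2t)$ almost surely. For every $c\in(0,1)^M$, every $N\ge\sum_m c_m$, and every initial condition, the shared policy $\pi^\star$ satisfies $\|\lambda_t\|=O(\sqrt t\log^5t)$ almost surely. In particular, (1) holds almost surely.*

The error condition holds over the Bernoulli links of Agorio et al. (2025) if agents retain and gossip their estimates of past rewards; see the Appendix. This gives exact feasibility, although it does not preserve the fixed buffer size of their protocol.

**Remark.** Theorem 1 allows any initial condition, so it can be restarted whenever agents join or fail, provided that enough agents remain. Nobody has to be told of the change. The policy can also be made Lipschitz in $x$ by adding uniform noise from $[0,1]^M$ to its input, which increases $\delta$ by one.

## 5. Convergence analysis

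Assume the hypotheses of Theorem 1 and put

$$
\beta=\frac{9D}{\kappa L}=\frac{198\Delta}{\kappa^2L}.
$$

Then $\beta\le\kappa$ and $L\ge36D$.

A *rest time* is a time at which the corridor is empty. If $s$ is a rest time and $s+1$ is not, the interval $[s,e]$ up to the next rest time $e$ is a *probe*.

**Lemma 1.** *Every probe $[s,e]$ has an index $j$ with the following properties, where $(a,b)=(a_j,b_j)$.*

1. *We have $e\le s+D$ and $\lambda_{sa}\ge\lambda_{sb}+G-2\delta$. Throughout the probe, the level is positive and within $3D$ of $jL$.*
2. *Only agents that start in $b$ leave their zone, and each ends in $a$ or $b$. At least one enters $a$ if and only if $a$ is empty at time $s$.*
3. *If $a$ is empty and $b$ contains several agents at time $s$, then both zones are occupied at time $e$ with conditional probability at least $\kappa/176$.*

**Proof.** Let $j$ be the index read by an agent that leaves at time $s$. Its reading implies the gap inequality and places $\|\lambda_s\|$ within $D+\delta$ of $jL$. It also gives a multiple $z$ of $20\Delta$ such that $v_t=\lambda_{ta}-z$ satisfies $|v_s|\le\Delta+\delta$.

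On $[s,s+D]$, the level stays within $2D+\delta$ of $jL$. All agents therefore read the same $j$ and read $\rho\le3D$. They can leave only $b$ and enter only $a$ or $b$. Also $\lambda_{ta}>1$, so $v_t$ rises by $c_a\ge\kappa$ when $a$ is empty and falls by $1-c_a\ge\kappa$ when it is occupied. While $-4\Delta\le v_t\le8\Delta$, every reading $u$ is within $\delta$ of $v_t$.

Suppose that $a$ is empty at time $s$. Until someone enters it, all readings exceed $-3\Delta$, so nobody returns to $b$. Once $v_t\ge7\Delta+\delta$, all agents in the corridor go to $a$. Hence $a$ is first occupied at a time $t'\le e$ with $v_{t'}\le8\Delta$, and $t'\le s+10\Delta/\kappa$.

If instead $a$ is occupied at time $s$, put $t'=s$. Then $v_t$ only decreases, so no reading reaches $3\Delta$ and nobody enters $a$.

In both cases $v_t$ decreases from $t'$ onward. Once $v_t\le-3\Delta-\delta$, nobody leaves a zone and all agents in the corridor go to $b$. They arrive within $\tau$ steps, before $v_t$ falls below $-4\Delta$. Thus $e\le t'+12\Delta/\kappa\le s+D$, which proves the first two claims.

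For the third, implement Rule 4 with independent coins, one per agent and time, each with success probability $1/(2D)$. Let agent $n$ leave at time $s$, and let $n'$ be another agent in $b$ at that time. The set

$$
J=\{t>s:\ 4\Delta\le v_s+c_a(t-s)\le5\Delta\}
$$

is known at time $s$ and has at least $\Delta$ elements. Consider the event that $n$ has a successful coin in $J$ and $n'$ has none in $(s,s+D]$. Its conditional probability is at least $\frac{\Delta}{4D}\cdot\frac12=\kappa/176$.

If $a$ is still empty at a time in $J$, agent $n$ has been approaching it for at least $2\Delta-1\ge\tau$ steps and is in its doorway. On our event, $a$ is therefore occupied by time $\max J+1$, and $v_t\le5\Delta+1$ throughout the probe. Rule 5 is never used, so $n'$ cannot enter $a$. ∎

Let $t_0$ be the first rest time. For $t\ge t_0$, let $U_t$ be the set of zones occupied at the last rest time not exceeding $t$. Call these zones *held* and the others *free*. A *transfer* is a probe whose target is initially empty.

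By Lemma 1, $U_t$ changes only at the end of a transfer, when it gains the target and may lose the source. In particular, $|U_t|$ never decreases. A held zone is empty only when it is the source of a probe in progress.

The next lemma shows that the team holds approximately the largest multipliers and spends little time probing.

**Lemma 2.** *For every $t\ge t_0+W$, at most $\beta W$ times in $[t-W,t]$ are not rest times, and*

$$
\lambda_{ta}\le\lambda_{tb}+2G\qquad\text{for all }a\notin U_t,\ b\in U_t. \tag{5}
$$

**Proof.** Put $I=[t-W,t]$. A transfer from $b$ to $a$ that meets $I$ satisfies

$$
\lambda_{ta}-\lambda_{tb}\ge G-2\delta-2(W+D)>0. \tag{6}
$$

Rank the zones from $1$ to $M$ in increasing order of $\lambda_t$. Each such transfer increases the sum of the ranks of the held zones, so fewer than $M^2$ transfers meet $I$. Removing their times leaves at most $M^2$ intervals. On each interval, the held set is constant and the free zones are empty.

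Write $y_i=\|\lambda_i\|$, and let $i,i+1$ lie in one of these intervals. Every free multiplier rises by at least $\kappa$. Every held zone has $\lambda_{i+1,m}\le[y_i-\kappa]_+$, because it is either occupied or is a source lying at least $G-2\delta-2D\ge2$ below its target. Once a free zone attains the level, a free zone therefore attains it for the rest of the interval.

Each interval thus splits into at most two *runs*. Along the first, $y_{i+1}\le[y_i-\kappa]_+$. Along the second, $y_{i+1}\ge y_i+\kappa$.

*Counting times in the corridor.* A run on which the level travels a distance $\ell$ meets at most $\ell/L+2$ of the intervals $[jL-3D,jL+3D]$. It spends at most $7D/\kappa$ times at positive levels in each. The distances sum to at most $W$. By Lemma 1 and $W/L\ge24M^2$, the number of times in $I$ that are not rest times is at most

$$
M^2D+\Big(\frac WL+4M^2\Big)\frac{7D}{\kappa}\le\frac{9DW}{\kappa L}=\beta W .
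$$

*Proof of (5).* We may assume that some zone is free at time $t$. Then free zones exist throughout $I$, so $y_{i+1}>0$ at every step of a run. The level consequently moves by at least $\kappa$ at each such step.

Some run contains at least $W/(2M^2)-(D+1)/2\ge M^2L/\kappa+1$ times. Along it, the level travels at least $M^2L$. It crosses $[jL-D,jL+D]$ for at least $M^2-1$ consecutive indices $j$, and these include every ordered pair of zones.

Let $a$ be free and $b$ held during this run, and take such an index with $(a_j,b_j)=(a,b)$. The level stays within $D-\delta$ of $jL$ for at least $D$ consecutive steps. Meanwhile $\lambda_{ia}$ rises by at least $\kappa D=22\Delta$, so at some time $i$ it is within one of a multiple of $20\Delta$. At that time all agents read the index $j$, with $\rho\le D$ and $|u|\le\Delta$.

A probe in progress or starting at time $i$ would have target $a$ and would be a transfer. This is excluded on a run. Hence $b$ is occupied and its agents decline to leave, which forces $\lambda_{ia}<\lambda_{ib}+G+2\delta$. It follows that

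$$
\lambda_{ta}-\lambda_{tb}\le G+2\delta+2W\le2G .
$$

This proves (5) with the held set of the run in place of $U_t$. By (6), later transfers ending by time $t$ cannot increase the maximum of $\lambda_t$ over free zones or decrease its minimum over held zones. So (5) holds for $U_t$. ∎

Let $o_i$ indicate that $i$ is not a rest time. Covering an interval with windows of length $W$ gives

$$
\sum_{i=s}^{t-1}o_i\le\beta(t-s)+W,\qquad t_0\le s\le t. \tag{7}
$$

A held zone satisfies $c_m-r_{im}\le o_i-\kappa$. Since $\beta\le\kappa$, equations (3) and (7) imply

$$
\lambda_{tm}\le\lambda_{sm}+W\qquad\text{if }m\text{ is held throughout }[s,t). \tag{8}
$$

Let $Y$ be the total number of transfers whose source initially contains more than one agent. Let $t_1$ be the first time $t\ge t_0+W$ with $|U_t|=N$. Either $t_0$ or $t_1$ may be infinite. The next lemma bounds the cost of separating the agents.

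**Lemma 3.** *The variable $Y$ has the properties stated in Theorem 1. For all $t\le t_1$,*

$$
\|\lambda_t\|\le\|\lambda_0\|+2L+W+3G(Y+1).
$$

**Proof.** By Lemma 1, each transfer counted by $Y$ increases $|U_t|$ with conditional probability at least $\kappa/176$. After $M-1$ increases, no further transfer is possible. Thus $Y$ is stochastically dominated by a sum of $M-1$ geometric variables with that success probability. This gives the bound on its mean, and a union bound gives the tail estimate. Agents that start in distinct zones remain separated, so in that case $Y=0$.

If the level rises by $3L/2$ from its initial value, it crosses an interval $[(j+\frac14)L,(j+\frac34)L]$. During the crossing, all agents read $\rho>3D$ for at least $\tau$ consecutive steps. Nobody leaves a zone, and Rule 1 empties the corridor. Hence $\|\lambda_t\|\le\|\lambda_0\|+2L$ for $t\le t_0$. The next $W$ steps add at most $W$.

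Cut $[t_0+W,t_1]$ at the ends of the transfers counted by $Y$, obtaining at most $Y+1$ pieces. Consider a piece $[s,s']$ with $s<s'$, and put $R=\|\lambda_s\|$. Since $|U_s|<N$, some zone $b$ contained several agents at the last rest time. It remains held throughout $[s,s')$, so its multiplier stays at most $R+W$ by (8).

By (5), every free multiplier is then at most $R+W+2G$ on $[s,s')$. For any zone and any $t\in[s,s']$, apply (8) from one step after it was last free in $[s,t)$, or from $s$ if it was never free. This bounds its multiplier by $R+2W+2G+1\le R+3G$. Each piece therefore adds at most $3G$. ∎

**Proof of Theorem 1.** It remains to consider $t\ge t_1$, when $|U_t|=N$. We compare sums of the largest multipliers with a concave threshold, as is done for cup games (Dietz and Sleator, 1987; Kuszmaul, 2020). Define

$$
\theta_h=\|\lambda_{t_1}\|+3G(M+1-h),\qquad 
\Phi_t=\max_{H\subseteq\{1,\ldots,M\}}\Big(\sum_{m\in H}\lambda_{tm}-\sum_{i=1}^{|H|}\theta_i\Big).
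$$

Then $\Phi_t\ge0$, $\Phi_{t_1}=0$, and $\|\lambda_t\|\le\theta_1+\Phi_t$.

Suppose that $\Phi_{t+1}>0$, and let $H$ attain it, with $h=|H|$. Removing or adding one zone cannot improve $H$. At time $t+1$, multipliers in $H$ are therefore at least $\theta_h$, and those outside are at most $\theta_h-3G$.

At time $t$, the two groups are separated by at least $3G-2>2G$. Equation (5) forces $H\subseteq U_t$ or $U_t\subseteq H$. At most one held zone is empty, so

$$
\sum_{m\in H}r_{tm}\ge\min\{h,N\}-o_t,\qquad 
\sum_{m\in H}c_m\le\min\{h-\kappa,N-\epsilon\}.
$$

The projection in (2) is inactive on $H$, since $\theta_h>0$. Including the case $\Phi_{t+1}=0$, we obtain

$$
\Phi_{t+1}\le\big[\Phi_t+o_t-\min\{\kappa,\epsilon\}\big]_+ .
$$

Unrolling this recursion and using (7) and $\beta\le\kappa$ gives $\Phi_t\le W+[\beta-\epsilon]_+t$. Together with Lemma 3, this yields, for all $t$,

$$
\|\lambda_t\|\le\|\lambda_0\|+2L+2W+3G(M+Y+1)+[\beta-\epsilon]_+t .
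$$

Since $2L+2W\le G$ and $M\ge2$, the middle terms total at most $5G(M+Y)$. This is (4). ∎

**Proof of Theorem 2.** For large $k$, the parameters of $\pi_k$ satisfy the hypotheses of Theorem 1 with $\delta=k^2/2$, and $\|\lambda_0\|\le X_k$. Let $E_k$ be the event that, up to time $4^k$, all errors are at most $k^2/2$ but the level exceeds $7X_k/4$.

On $E_k$, let $t$ be the first time it does so, and let $s<t$ be the last earlier time with $\|\lambda_s\|\le5X_k/4$. During $[s,t)$, all copies have norm in $[X_k,X_{k+1})$. Thus the level gains more than $X_k/2$ while every agent follows $\pi_k$.

Fix a deterministic $s<4^k$. Theorem 1, started at $s$, applies until some copy leaves this range or has error above $k^2/2$. Formally, we continue from that moment with $\pi_k$ and exact copies. Taking $y=k^3$, we find that, except with probability $Me^{-k^2/176}$, the gain within $4^k$ steps is at most

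$$
45M^5k(1+k^3)2^k+198k^42^k .
$$

This is less than $X_k/2$ for large $k$. A union bound over $s$ gives $\mathbb P(E_k)\le4^kMe^{-k^2/176}$, which is summable. By the Borel–Cantelli lemma and the error condition, almost surely $\max_{t\le4^k}\|\lambda_t\|\le7X_k/4$ for all large $k$. The result follows. ∎

## 6. Conclusion

Identical agents running one state augmented policy can meet every assignment specification in $(0,1)^M$ that a centralized controller can meet, without knowing how many they are. Their positions must carry the coordination from one dual update to the next, since Proposition 1 shows that forgetting them restores the limit of independent sampling.

The policy is constructed rather than learned, and it relies on the navigation commands of Assumption 1. Its constants are polynomial but large, and we do not claim that their dependence on $M$ or $\kappa$ is optimal. Whether training with moving multipliers can find a more economical shared policy remains open.

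## Appendix

**Proof of Proposition 1.** If all agents start a rollout at the same position, their positions at each later step are independent and identically distributed. Hence $\mathbb Er_{tm}=1-(1-p_m)^N$ with $\sum_mp_m\le1$, so $\mathbb Er_t\in\mathcal I_N$. The set $\mathcal I_N$ is closed and convex, so it also contains the expected rollout average.

By hypothesis, the conditional expectation of every rollout average is within $\gamma$ of $\mathcal I_N$. The strong law for bounded martingale differences implies that, almost surely, the same holds for every limit point of the empirical reward average. The claim follows because $\mathcal I_N$ is closed under decreasing coordinates. ∎

**Proof of Proposition 2.** Put $B=\max_{t\le T}\|\lambda_t\|$ and $\ell=\lceil(B+1)/\kappa\rceil\le(B+2)/\kappa$. Define the useful service

$$
g_{tm}=\lambda_{tm}+c_m-\lambda_{t+1,m}\in[0,r_{tm}].
$$

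In a block of $\ell$ steps within the horizon, each agent either visits the corridor or stays in one zone. In the second case, that zone receives useful service at most $B+(1-\kappa)\ell\le\ell-1$. The team therefore provides at most $N(\ell-1)$ useful service, and $\sum_m\lambda_{tm}$ gains at least $N-\epsilon\ell$ per block.

If $\epsilon\ell>N/2$, then $B+2>\kappa N/(2\epsilon)$. Otherwise, $N\le2(N-\epsilon)\le2M$ and $\lfloor T/\ell\rfloor N/2\le MB$. These give $T\le2M(B+2)^2/(\kappa N)$. ∎

**Gossip errors.** Updating once per rollout restricts the times in (3) to multiples of $T_0$, which changes each multiplier by at most $2T_0$. Each misreported reward changes it by at most one more. In the protocol of Agorio et al. (2024), only the last $d$ rewards used in a copy can be wrong. Thus $\delta=2T_0+d$, in units of their step size $\eta/T_0$.

Now let the links of a connected network of diameter $d$ be active independently with probability $p>0$ at each step. Agents merge their reward histories by taking maxima over active links and recompute their copies from the result. The history held by one agent at time $t-\ell$ fails to reach another by time $t$ with probability at most $d(1-p)^{\lfloor\ell/d\rfloor}$. This is summable in $t$ when $\ell=\lceil C\log t\rceil$ and $C$ is large. Almost surely, only the last $O(\log t)$ rewards can be wrong, so the errors are $O(\log t)$.
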